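# An Identification Condition for Bow-Free Models With Feedback

Claude

*Autonomous unpublished manuscript*

This article extends the bow-free criterion of Brito and Pearl from recursive linear models to linear models with feedback, either static or stationary in time. We show that a bow-free model with finitely many error covariances is identified almost everywhere if each *instantaneous* loop is reached from an exogenous variable along a path that avoids the common parents of the loop. Loops that contain a delay need no condition beyond stability. For a class of static diagrams that includes those with disjoint loops, the condition is also necessary for identification under every bow-free error structure. When no loop is instantaneous, errors may be correlated at infinitely many lags, provided that each error on a loop is uncorrelated with the remote past of some error in its feedback block.

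---

The coefficients of a structural equation model can be estimated consistently from covariances only if the population covariances determine them. A rule that settles this question by inspection of the path diagram is especially useful, because it can be applied while the model is being designed. Brito and Pearl (2002) proved one of the simplest such rules. A recursive model is identified for almost all parameter values if it is *bow-free*, meaning that the errors of directly linked variables are uncorrelated.

Their proof is an induction that starts at the roots of the diagram, and feedback leaves it without a starting point. As they report, Kenny, Kashy, and Bolger (1998) had conjectured that the rule holds for nonrecursive models too. Taken literally, the conjecture is false: a single loop with uncorrelated errors generally has two parameterizations (Drton, Foygel, & Sullivant, 2011). The strongest general result we know for nonrecursive bow-free models is due to Améndola, Dettling, Drton, Onori, and Wu (2020). They proved that these models have the expected dimension, so that the number of solutions is almost always finite. This leaves open when the solution is unique.

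Other methods give partial answers. The half-trek criterion (Foygel, Draisma, & Drton, 2012) and its extensions (Weihs et al., 2018) apply to diagrams with loops. The half-trek criterion, however, can enter a feedback block only through an equation that has as many outside instruments as explanatory variables. Wegge (1996) obtained uniqueness from covariance restrictions in certain families of simultaneous systems whose equations fall one restriction short of the order condition. Algebraic algorithms (Dörfler, van der Zander, Bläser, & Liśkiewicz, 2024; Hollering, Misra, & Sturma, 2026) examine one diagram at a time and do not supply a rule.

Feedback that unfolds over time has a separate literature. Hannan (1971) and Deistler and Schrader (1979) gave algebraic conditions for systems with serially correlated errors. Graphical results rely on instruments (González-Pérez, 2025; Thams, Søndergaard, Weichwald, & Peters, 2022), on the absence of feedback between different series (Reiter, Wahl, Gerhardus, & Runge, 2024), or on suitable systems of treks or patterns of lags (Hochsprung, Runge, & Gerhardus, 2025). We are not aware of an earlier proof of the bow-free rule in this setting.

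This article proves the rule for both kinds of feedback, subject to one graphical condition on the instantaneous loops (Theorem 1). We then show that the condition is exact for a class of static diagrams, if identification is required under every bow-free error structure (Theorem 2). Finally, for models without instantaneous loops, we allow error correlations of infinite range under one further restriction per equation (Theorem 3).

A simple model with delayed feedback is

$$
\begin{aligned}
Y_1(t)&=aY_3(t-1)+e_1(t)\\
Y_2(t)&=bY_1(t)+e_2(t)\\
Y_3(t)&=cY_2(t)+e_3(t)
\end{aligned}\tag{1}
$$

with $|abc|<1$. It is bow-free if the pairs $(e_1(t),e_3(t-1))$, $(e_2(t),e_1(t))$, and $(e_3(t),e_2(t))$ are uncorrelated. Theorem 1 identifies it with any finite set of other error covariances left free. The same holds for every stable bow-free system without instantaneous loops, whatever its size and lags.

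A model with instantaneous feedback is the ring of $n\ge 6$ variables

$$
\begin{aligned}
Y_1&=\alpha_1Y_n+\beta_1Y_{n-1}+\gamma Y_0+e_1\\
Y_2&=\alpha_2Y_1+\beta_2Y_n+e_2\\
Y_j&=\alpha_jY_{j-1}+\beta_jY_{j-2}+e_j,\qquad j=3,\dots,n.
\end{aligned}\tag{2}
$$

Here $Y_0$ is uncorrelated with $e_1,\dots,e_n$, and the errors of all unlinked pairs on the ring may be correlated. Every equation has two endogenous explanatory variables, and the whole system has one exogenous variable. The half-trek criterion identifies none of these equations. Theorem 1 identifies all of them.

## LINEAR MODELS WITH FEEDBACK

Let $V$ be a set of $n$ variables, observed at integer times. A model has a finite set of *links* $i\to_h j$, where the *lag* $h$ is a nonnegative integer and $j\to_0 j$ is excluded. Its equations are

$$
Y_j(t)=\sum_{i\to_h j}c_{ji,h}\,Y_i(t-h)+e_j(t),\qquad j\in V. \tag{3}
$$

The errors have mean zero and are weakly stationary, with covariances $\psi_{ji,h}=E[e_j(t)e_i(t-h)]=\psi_{ij,-h}$. The structure of the model declares each covariance either free or zero. The variances are always free, and every other free covariance $\psi_{ji,h}$ is called an *arc* between $i$ and $j$. The parameter vector $\theta$ consists of the path coefficients $c$ and the free covariances.

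A model is *finite* if it has finitely many arcs. It is *static* if all links and arcs have lag zero. Static models are the usual path models, and the time index can then be dropped.

A model is *bow-free* if at most one edge joins any two dated variables. That is, $\psi_{ji,h}$ is fixed at zero whenever $i\to_h j$ is a link, and $i\to_0 j$ and $j\to_0 i$ are never both links.

Collect the parameters in matrices $C_h=(c_{ji,h})$ and $\Psi_h=(\psi_{ji,h})$, and put

$$
C(z)=\sum_{h\ge0}C_hz^h,\qquad A(z)=I-C(z),\qquad \Psi(z)=\sum_{h\in\mathbb Z}\Psi_hz^h .
$$

We call $\theta$ *admissible* if $\det A(z)\ne0$ for $|z|\le1$ (stability), the error covariances are absolutely summable, and $\Psi(z)$ is positive definite for $|z|=1$. In a static model this says only that $I-C_0$ is invertible and $\Psi_0$ is positive definite, so the strength of instantaneous feedback is not bounded. Writing $B^*(z)=B(1/z)^{\mathsf T}$, the observed covariances are the coefficients of

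$$
\Sigma(\theta)=\sum_h E[Y(t)Y(t-h)^{\mathsf T}]\,z^h=A^{-1}\Psi\,(A^*)^{-1},\qquad |z|=1. \tag{4}
$$

A *rival* of an admissible $\theta$ is an admissible $\theta'$ of the same structure with $\Sigma(\theta')=\Sigma(\theta)$.

The terms *parent*, *child*, *ancestor*, and *directed path* refer to links of any lag, and each variable is its own ancestor. The set of children of $w$ is $\mathrm{ch}(w)$. A *block* is a maximal set of variables that are all ancestors of one another. A *loop* is a directed cycle of links through distinct variables, a link $j\to_hj$ included. We use the same letter for a loop and its set of variables. A loop is *instantaneous* if all its lags are zero.

### Definition 1

Let $L$ be an instantaneous loop. A variable $w\notin L$ is a *common parent* of $L$ if the set $\{h: w\to_h j\}$ is nonempty and is the same for all $j\in L$. The loop is *driven* if its ancestors can be partitioned into sets $Z$ and $X\supseteq L$ such that

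1. there is no link from $X$ to $Z$ and no arc between $X$ and $Z$; and
2. some directed path from $Z$ to $L$ contains no common parent of $L$, not even as its first variable.

The first requirement says that $Z$ is exogenous for the other ancestors of the loop. In a static model, a common parent is simply a parent of every member of $L$.

## IDENTIFICATION OF BOW-FREE MODELS WITH FEEDBACK

Our main result restricts only the instantaneous loops.

### Theorem 1

Let $M$ be a finite bow-free model in which every instantaneous loop is driven. Then, for all admissible $\theta$ outside a set of Lebesgue measure zero, and all admissible $\theta'$,

$$
\Sigma(\theta)=\Sigma(\theta')\quad\text{implies}\quad\theta=\theta'.
$$

The theorem of Brito and Pearl is the case of a static model without loops. Two other cases are easy to recognize:

- Every finite bow-free model without instantaneous loops is identified almost everywhere.
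- A static bow-free model is identified almost everywhere if no loop has a common parent and every loop descends from a variable that has neither parents nor arcs. One such variable can serve all the loops.

The proof compares $\theta$ with a rival. We show that any disagreement between them must travel around a loop, that this loop cannot contain a delay, and that it cannot be driven.

Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. The other values lie in countably many zero sets of nonzero polynomials, and so form a null set (Okamoto, 1973). The *origin* is the parameter value with $A=I$ and $\Psi=I$. If a rational function over $\mathbb Q$ is defined and nonzero at the origin, then it is defined and nonzero at every generic point.

For the rest of this section, the model is finite and bow-free, $\theta$ is generic and admissible, and $\theta'$ is an arbitrary rival. As in the classical theory (Fisher, 1966; Hannan, 1971), we work with the matrix $T=A'A^{-1}$, which transforms the errors of $\theta$ into those of $\theta'$. Both $T$ and $T^{-1}$ are rational and have no poles in $|z|\le1$. By Equation 4,

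$$
TA=A',\qquad T\Psi T^*=\Psi'. \tag{5}
$$

In particular, $\theta'=\theta$ if and only if $T=I$.

Let $u_i$ be the $i$th unit row vector, and let $P_j$ be the real span of the vectors $z^hu_i$ over all links $i\to_hj$. Let $q^j$ be row $j$ of $T-I$, and let $\delta^j$ be row $j$ of $A'-A$. Then

$$
\delta^j\in P_j,\qquad q^j=\delta^jA^{-1}.
$$

For a row vector $f$ of functions, $f[i,h]$ denotes the coefficient of $z^h$ in the expansion of its $i$th entry on the unit circle. If $q^i=0$, then $\Psi'_{ji}=(T\Psi)_{ji}$. Since both parameter vectors obey the bow-free restrictions,

$$
(q^j\Psi)[i,h]=0\qquad\text{whenever } i\to_hj \text{ is a link and } q^i=0. \tag{6}
$$

### Definition 2

A link $i\to_hj$ is *active* if $q^j[i,h]\ne0$. A loop is *active* if all its links are active.

### Lemma 1

If $\theta'\ne\theta$, there is an active loop.

### Proof

The set $J=\{j:q^j\ne0\}$ is nonempty. Suppose that some $j\in J$ receives no active link from $J$. Then, using Equation 6, $\delta^j$ solves the following system in the unknown $\delta\in P_j$:

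$$
\begin{aligned}
(\delta A^{-1})[i,h]&=0&&\text{for each link } i\to_hj \text{ with } i\in J,\\
(\delta A^{-1}\Psi)[i,h]&=0&&\text{for each link } i\to_hj \text{ with } i\notin J.
\end{aligned}
$$

The system is square. Its coefficients are rational functions of $\theta$ over $\mathbb Q$, because $\Psi$ has finitely many terms and the Taylor coefficients of $A^{-1}$ are polynomials in $c$ divided by powers of $\det A(0)$. At the origin its matrix is the identity. It is therefore nonsingular at $\theta$, so $\delta^j=0$, contrary to $j\in J$.

Thus every member of $J$ receives an active link from $J$. Following these links backward produces an active loop. ∎

The next lemma is a version, for our parameterization, of the classical fact that equivalent moving average systems without common factors differ by a polynomial matrix (see Hannan, 1971).

### Lemma 2

The entries of $T$ are polynomials in $z$.

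### Proof

By Equation 5, $T\Psi=\Psi'(T^{-1})^*$ as rational matrices. The left side has no pole in $0<|z|\le1$, and the right side has none in $1\le|z|<\infty$. Hence $T\Psi$ has no finite nonzero pole.

Suppose that $\zeta\in\mathbb C$ is a pole of $T$. Then $\det A(\zeta)=0$, so $\zeta$ is nonzero and algebraic over the field $F=\mathbb Q(c)$. The free covariances are therefore algebraically independent over $F(\zeta)$. Now $\det\Psi(\zeta)$ is a polynomial in these covariances with coefficients in $F(\zeta)$, and this polynomial equals 1 when $\Psi=I$. Hence $\det\Psi(\zeta)\ne0$. It follows that $T=(T\Psi)\Psi^{-1}$ is regular at $\zeta$, a contradiction. ∎

### Definition 3

Let $W_j$ be the space of row vectors $q$ of real polynomials such that $qA\in P_j$. The *reach* $d(j,i)$ is the largest degree of the entry $q_i$ over all $q\in W_j$, with $\deg0=-\infty$.

The map $q\mapsto qA$ is injective, so $W_j$ has finite dimension and the maximum exists. The following inequality takes over the role that depth plays in the recursive case.

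### Lemma 3

Whenever the path coefficients are algebraically independent over $\mathbb Q$,

$$
d(j,i)+d(i,k)\le d(j,k)\qquad\text{for all } i,j,k. \tag{7}
$$

In particular, $d(j,j)\le0$.

### Proof

We may assume that both terms on the left are finite. The spaces $W_j$ are defined by linear equations over $F=\mathbb Q(c)$, so they are spanned by vectors with coefficients in $F$. Choose such vectors $q\in W_j$ and $r\in W_i$ with $\deg q_i=d(j,i)$ and $\deg r_k=d(i,k)$. Put $\rho=rA\in P_i$.

Since the path coefficients are algebraically independent, there is a derivation $\partial$ of $F$ that takes any prescribed values in $F$ on them. Prescribe $\partial c_{il,h}=-\rho[l,h]$ for the links into $i$, and zero for all other links. Apply $\partial$ to polynomials in $z$ coefficient by coefficient. Then row $i$ of $\partial A$ is $\rho$, and its other rows vanish. The product rule gives

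$$
\partial(qA)=(\partial q)A+q_i\rho=(\partial q+q_ir)A .
$$

A derivation sends zero coefficients to zero, so the left side belongs to $P_j$. Hence $\partial q+q_ir\in W_j$, and its $k$th entry has degree at most $d(j,k)$. Also $\deg\partial q_k\le\deg q_k\le d(j,k)$. Subtracting, we obtain $\deg(q_ir_k)\le d(j,k)$, which is Equation 7. The last assertion is the case $i=j=k$. ∎

### Lemma 4

Every active loop is instantaneous.

### Proof

By Lemma 2, $q^j\in W_j$ for all $j$. An active link $i\to_hj$ therefore has $h\le d(j,i)$. Adding these inequalities around an active loop through $j$ and applying Lemma 3, we find that its total lag is at most $d(j,j)\le0$. ∎

It remains to exclude driven loops. We will show that part of $T$ is determined, up to algebraic choices, by a subset of the parameters. That part cannot adapt to the values of the others.

### Definition 4

A set $U\subseteq V$ is *closed* if $T_{jk}=0$ for all $j\in U$ and $k\notin U$. We write $\theta_U$ for the parameters whose two variable indices both lie in $U$.

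The rank computation in the next proof is that of Améndola et al. (2020, Lemma 6), adapted to lags.

### Lemma 5

If $U$ is closed, the Taylor coefficients of $T_{UU}$ are algebraic over $\mathbb Q(\theta_U)$.

### Proof

Since $U$ is closed, Equation 5 gives $T_{UU}A_{UU}=A'_{UU}$ and $T_{UU}\Psi_{UU}T_{UU}^*=\Psi'_{UU}$. The matrix $A_{UU}(0)$ is invertible by genericity. So is $T_{UU}(0)$, a diagonal block of the invertible block triangular matrix $T(0)$. Hence $A'_{UU}(0)$ is invertible, and the rational matrix

$$
S(z)=A_{UU}^{-1}\,\Psi_{UU}\,(A_{UU}^*)^{-1}
$$

is the same for $\theta_U$ and $\theta'_U$.

Let $H$ bound the absolute values of all lags of links and arcs. Choose $2H+1$ distinct nonzero rational numbers $z_s$ such that $A_{UU}$ and $A'_{UU}$ are invertible at each $z_s$ and $1/z_s$. The entries of the matrices $S(z_s)$ are rational functions over $\mathbb Q$ of the $N$ coordinates of $\theta_U$. At the origin, their differential sends a direction $(\dot C,\dot\Psi)$ to the values of $\dot C+\dot C^*+\dot\Psi$ at the points $z_s$. If all these values vanish, so do all the coefficients

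$$
\dot c_{ji,h}+\dot c_{ij,-h}+\dot\psi_{ji,h}.
$$

In a bow-free model at most one of these three terms corresponds to a parameter. The differential is therefore injective.

Consequently, $N$ of the rational functions are algebraically independent, and so are their values at the generic point $\theta_U$. These values generate a field $E$ of transcendence degree $N$ that lies in both $\mathbb Q(\theta_U)$ and $\mathbb Q(\theta'_U)$. The latter field has $N$ generators, so it is algebraic over $E$. The lemma follows from $T_{UU}=A'_{UU}A_{UU}^{-1}$. ∎

### Lemma 6

Let $U$ be closed, let $w\notin U$, and let $j,k\in U$. If $w\to_hk$ is a link and the coefficient of $z^g$ in $T_{jk}$ is nonzero, then $w\to_{g+h}j$ is a link. In particular, $U\setminus\mathrm{ch}(w)$ is closed.

### Proof

Write $T_{jl,g}$ for the coefficient of $z^g$ in $T_{jl}$. Since $U$ is closed, $A'_{jw}=\sum_{l\in U}T_{jl}A_{lw}$. If $w\to_{g+h}j$ is not a link, the coefficient of $z^{g+h}$ in this identity gives

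$$
\sum_{w\to_f l,\ l\in U}T_{jl,\,g+h-f}\;c_{lw,f}=0 .
$$

The parameters $c_{lw,f}$ do not belong to $\theta_U$. They are therefore algebraically independent over the algebraic closure of $\mathbb Q(\theta_U)$, and by Lemma 5 this field contains their multipliers. All the multipliers must vanish, including $T_{jk,g}$, which is a contradiction.

In particular, $T_{jk}=0$ whenever $k\in U$ is a child of $w$ and $j\in U$ is not. Hence $U\setminus\mathrm{ch}(w)$ is closed. ∎

### Lemma 7

The set $X$ of Definition 1 is closed.

### Proof

A set that contains all parents of its members is closed, because $A$ and $A'$ are both block triangular with respect to it. Thus $Z$ and $Z\cup X$ are closed. No arc joins $X$ to $Z$, so

$$
0=\Psi'_{XZ}=(T_{XZ}\Psi_{ZZ}+T_{XX}\Psi_{XZ})\,T_{ZZ}^*=T_{XZ}\Psi_{ZZ}T_{ZZ}^* .
$$

The last two factors are invertible on the unit circle. Hence $T_{XZ}=0$, and $X$ is closed. ∎

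### Proof of Theorem 1

Suppose that a generic admissible $\theta$ has a rival $\theta'\ne\theta$. By Lemmas 1 and 4, there is an active instantaneous loop $L$. By hypothesis it is driven. Take $Z$, $X$, and a path $w_0\to w_1\to\cdots$ from $Z$ to $L$ as in Definition 1. Let $w_s$ be the first variable on the path that has a child in $L$. Define

$$
U_0=X,\qquad U_{a+1}=U_a\setminus\mathrm{ch}(w_a),\qquad 0\le a<s .
$$

We have $w_a\notin U_a$ for every $a\le s$, since $w_0\in Z$ and each later $w_a$ is a child of $w_{a-1}$. By Lemmas 7 and 6, every $U_a$ is closed. By the choice of $s$, we have $L\subseteq U_s$.

Let $k\to_0j$ be a link of $L$. It is active, so $T_{jk}$ has a nonzero constant term. Lemma 6, applied to $U_s$ and $w_s$ with $g=0$, gives

$$
\{h:w_s\to_hk\}\subseteq\{h:w_s\to_hj\}.
$$

Going around the loop, we see that these sets of lags are all equal, and one of them is nonempty. Thus $w_s$ is a common parent of $L$, contrary to the choice of the path. ∎

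## NECESSITY OF THE LOOP CONDITION

The bow-free rule promises identification whichever unlinked pairs have correlated errors. For a class of static diagrams we can say exactly when this promise holds.

Fix a set of links of lag zero with no reciprocal pair, and a possibly empty set $Z_0$ of parentless variables that are designated exogenous. Call a static model with these links *compatible* if it is bow-free and has no arc between $Z_0$ and $V\setminus Z_0$.

### Theorem 2

Assume that every common parent of a loop is a parent of all variables in the block of that loop. Then the following are equivalent:

1. Every compatible model is identified almost everywhere.
2. Every loop is reached from $Z_0$ by a directed path that contains no common parent of that loop.

The assumption holds if no two loops share a variable. It also holds if no loop has a common parent, for instance when no three variables are pairwise linked.

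### Proof

If statement 2 holds, every loop is driven, with $Z$ the set of its ancestors in $Z_0$. Theorem 1 then gives statement 1.

Suppose that statement 2 fails for a loop $L$. Let $K$ be its block and $G$ its set of common parents. No variable is its own parent, so the assumption gives $G\cap K=\emptyset$. Let $R$ be the set of variables that have a directed path to $L$ avoiding $G$. Then $K\subseteq R$ and $R\cap Z_0=\emptyset$, and every parent of a member of $R$ lies in $R\cup G$. Moreover, no link leads from $K$ to $R_0=R\setminus K$.

Place an arc between every two unlinked members of $R$, and no other arcs. This model is compatible. Consider first its submodel on $R$ alone. The map $\phi$ from $\theta_R$ to the covariance matrix of this submodel acts between spaces of the same dimension.

Let $\Pi$ be the 0–1 matrix of the links of $L$, and let $D$ be the diagonal 0–1 matrix of its variables. For $0<a<1$, the two parameter values

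$$
(A,\Psi)=(I-a\Pi,\ I)\qquad\text{and}\qquad(A',\Psi')=(I-a^{-1}\Pi,\ I-D+a^{-2}D) \tag{8}
$$

are admissible. Both have inverse covariance matrix $I+a^2D-a(\Pi+\Pi^{\mathsf T})$.

The Jacobian determinant of $\phi$ at $(I-a\Pi,I)$ is a rational function of $a$. It is nonzero at $a=0$ by the rank computation in Lemma 5. The second point in Equation 8 is obtained from $(I-a^{-1}\Pi,I)$ by rescaling the variables of $L$, which preserves the rank of the Jacobian. We can therefore choose $a$ so that the Jacobian is nonsingular at both points. By the inverse function theorem, every $\theta_R$ near the first point has a rival $\theta'_R$ near the second.

Within the submodel, the covariance matrix of $R_0$ depends only on $\theta_{R_0}$, and this dependence is injective near the origin, again by the rank computation. Both points in Equation 8 restrict to the origin on $R_0$. For small enough neighborhoods, therefore, $\theta'_{R_0}=\theta_{R_0}$. The rows of $T_R=A'_{RR}A_{RR}^{-1}$ indexed by $R_0$ are then rows of the identity.

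Extend $\theta_R$ to any admissible $\theta$ for the whole model, and let $T$ be block diagonal with blocks $T_R$ and $I$. The matrix $TA$ differs from $A$ only in the rows indexed by $K$. These rows agree with $A'_{RR}$ in the columns of $R$ and vanish outside the columns of $R\cup G$. Their entries in the columns of $G$ are permitted, by the assumption of the theorem. Also, $T\Psi T^{\mathsf T}$ is obtained from the block diagonal matrix $\Psi$ by replacing $\Psi_{RR}$ with $\Psi'_{RR}$.

Thus $(TA,\,T\Psi T^{\mathsf T})$ is a rival different from $\theta$. This happens on a nonempty open set of parameters, so statement 1 fails. ∎

## ERRORS CORRELATED AT INFINITELY MANY LAGS

An omitted cause that persists over time can produce error correlations at infinitely many lags. We now allow an arbitrary set of arcs. Call an ordered pair $(j,i)$ *short* if the structure fixes $\psi_{ji,h}=0$ for all sufficiently large positive $h$. This says that $e_j(t)$ is uncorrelated with the remote past of $e_i$.

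### Theorem 3

Let $M$ be a bow-free model without instantaneous loops. Suppose that, for each variable $j$ on a loop, the pair $(j,i)$ is short for some $i$ in the block of $j$ (possibly $i=j$). Then one can select finitely many parameters with the following property. Whatever values are fixed for the remaining parameters, the values of the selected ones for which $\theta$ is admissible and has a rival $\theta'\ne\theta$ form a set of Lebesgue measure zero.

For example, it suffices that each error on a loop have autocorrelations of finite range. The cross-correlations may then be arbitrary, apart from the bow-free zeros. The next section shows that the hypothesis on short pairs cannot simply be dropped.

We keep the notation $T$, $q^j$, and $\delta^j$. Equations 5 and 6 remain valid on the unit circle. Number the variables so that links of lag zero go from smaller to larger numbers. Then $A(0)$, $A'(0)$, and $T(0)$ are lower triangular with unit diagonal.

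Let $m$ be the number of links and $p$ their largest lag. Choose $H\ge0$ such that $\psi_{ji,h}$ is fixed at zero for all short pairs $(j,i)$ and all $h>H$. We select the path coefficients, the variances, and, for each pair $(k,l)$ that is not short, $m+1$ free covariances $\psi_{kl,h}$ with $h>H+2np$. All other parameters are fixed, and "almost all" refers to the selected ones.

### Lemma 8

For almost all admissible $\theta$, every rival satisfies

$$
(q^j\Psi)[i,h]=0\qquad\text{for all short pairs }(j,i)\text{ and all }h>H. \tag{9}
$$

### Proof

We first show that, for almost all $\theta$, every rival satisfies

$$
(j,i)\text{ short},\quad T_{jk}\ne0,\quad T_{il}\ne0\qquad\Longrightarrow\qquad(k,l)\text{ short}. \tag{10}
$$

Fix a short pair $(j,i)$ and a pair $(k,l)$ that is not short. Let $x\in\mathbb R^{m+1}$ be the selected covariances of $(k,l)$, at lags $h_0,\dots,h_m$, and hold the rest of $\theta$ fixed. Consider any stable $A'$ for which $T=A'A^{-1}$ has $T_{jk}\ne0$ and $T_{il}\ne0$. With $f(z)=\sum_sx_sz^{h_s}$, the contribution of $x$ to $(T\Psi T^*)_{ji}$ is

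$$
T_{jk}(z)f(z)T_{il}(1/z)+T_{jl}(z)f(1/z)T_{ik}(1/z). \tag{11}
$$

Let the degree of a rational function be its order of growth at infinity. Each entry of $T$ is a ratio of polynomials of degree at most $np$ and is regular at zero. So a nonzero entry of $T(z)$ has degree in $[-np,np]$, and a nonzero entry of $T(1/z)$ has degree in $[-np,0]$.

If $x\ne0$, the first term of Expression 11 thus has degree greater than $H$, and the second has negative degree. The expansion of their sum on the unit circle must contain a power above $H$. Otherwise it would converge for all $|z|\ge1$ and the sum would be $O(|z|^H)$.

A rival must make all coefficients of $(T\Psi T^*)_{ji}$ above $H$ vanish. These conditions are affine equations in $x$, and we have just shown that their linear part is injective. Their coefficients are polynomials in the $m$ path coefficients $c'$, because $T$ is affine in $c'$. By Cramer's rule, any solution $x$ is the value at $c'$ of one of countably many rational maps from $\mathbb R^m$ to $\mathbb R^{m+1}$. The images of these maps have measure zero.

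The set of admissible selected parameters for which such a $c'$ exists is the projection of a locally closed set, and so is measurable. Fubini's theorem now proves Implication 10.

Next fix $j$, and let $U=\{i:(j,i)\text{ is short}\}$. Since $T_{jj}(0)=1$, Implication 10 with $k=j$ shows that $U$ is closed. Hence

$$
(T\Psi)_{jU}=\Psi'_{jU}\,\big((T_{UU})^{-1}\big)^* .
$$

The matrix $(T_{UU})^{-1}=(T^{-1})_{UU}$ has no pole in $|z|\le1$, so the last factor contains no positive powers of $z$. Neither $\Psi'_{jU}$ nor $\Psi_{jU}$ contains a power above $H$. The same is therefore true of $(T\Psi)_{jU}-\Psi_{jU}$, which is Equation 9. ∎

### Lemma 9

Let the path coefficients be algebraically independent over $\mathbb Q$, and let $K$ be a block that contains a loop. Let $q$ be a row of rational functions indexed by $K$ such that $qA_{KK}$ is polynomial. If one entry $q_i$ is a polynomial, then all entries are.

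### Proof

We first show that $\Delta=\det A_{KK}$ is irreducible in $\mathbb Q[c,z]$. Its monomials correspond one to one to the collections of disjoint loops in $K$. Suppose that $\Delta=fg$. Since $\Delta=1$ at $c=0$, we may assume that $f=g=1$ there.

For each $j\in K$, the polynomial $\Delta$ has total degree one in the coefficients of the links into $j$. These coefficients therefore occur in exactly one factor. This partitions $K$ into sets $K_f$ and $K_g$.

Setting to zero the coefficients that occur in one factor shows that every monomial of the other factor is a monomial of $\Delta$. The monomial of a single loop is a product of a monomial of $f$ and a monomial of $g$. No nonempty proper subset of its links is a collection of loops, so each loop lies within $K_f$ or within $K_g$. Every link inside $K$ lies on a loop, and $K$ is a block. Hence one of the two sets is empty, and the corresponding factor is 1.

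Now let $K'=K\setminus\{i\}$ and $\Delta'=\det A_{K'K'}$. This nonzero polynomial involves no link into $i$, so $\Delta$ does not divide it. By Gauss's lemma, $\Delta$ and $\Delta'$ are coprime in $\mathbb Q(c)[z]$.

Since $qA_{KK}$ is polynomial, so is $\Delta q$. Since $q_i$ is also polynomial, so is $q_{K'}A_{K'K'}$, and hence so is $\Delta'q$. Bézout's identity shows that $q$ is polynomial. ∎

### Proof of Theorem 3

We may assume that the path coefficients are algebraically independent. For each block $K$, let $d_K$ be the reach computed in the submodel on $K$. It depends only on the structure, since any two algebraically independent choices of $c$ are related by an isomorphism of the fields they generate.

If $qA_{KK}=\delta$ with $\delta\in P_j$, then $q(0)=\delta(0)A_{KK}(0)^{-1}$, and triangularity gives $q_j(0)=0$. Together with $d_K(j,j)\le0$, this shows that $d_K(j,j)=-\infty$. Write $i\prec j$ if $i$ and $j$ lie in the same block $K$ and $d_K(j,i)\ge0$. This relation is irreflexive, and by Lemma 3 it is transitive.

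List the variables block by block, with ancestral blocks first and with $\prec$ respected within each block. The word *earlier* will refer to this list, which need not agree with the numbering.

For each $j$, let $\Phi_j(\Psi)$ be the linear map that sends $\delta\in P_j$ to the numbers $(\delta A^{-1}\Psi)[i,h]$, taken over

- (a) all $i$ with $(j,i)$ short and all $h>H$; and
- (b) all links $i\to_hj$ with $i$ earlier than $j$.

We claim that $\Phi_j(I)$ is injective. Suppose that $\delta\ne0$ lies in its kernel, and put $q=\delta A^{-1}$. Let $h$ be the smallest power of $z$ in $\delta$, and let $i$ be the largest number with $\delta[i,h]\ne0$. Then $i\to_hj$ is a link, and triangularity gives

$$
q[i,h]=\delta[i,h]\ne0 .
$$

This contradicts (b) as soon as we show that $i$ is earlier than $j$. That is clear if $i$ lies outside the block $K$ of $j$.

If $i\in K$, then $j$ lies on a loop. By the hypothesis and (a), some entry of $q_K$ is a polynomial. The vector $q$ is supported on ancestors of $j$, and an ancestor of $j$ that has a parent in $K$ belongs to $K$. Hence $q_KA_{KK}=\delta_K$. By Lemma 9, $q_K$ is polynomial. As $q_i\ne0$, we obtain $d_K(j,i)\ge0$, so $i\prec j$. This proves the claim.

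Since $\Phi_j(\Psi+sI)=\Phi_j(\Psi)+s\Phi_j(I)$, some maximal minor of this map is a nonzero polynomial in $s$. The variances are among the selected parameters. By Fubini's theorem, all the maps $\Phi_j(\Psi)$ are injective for almost all $\theta$.

Take such a $\theta$ for which Lemma 8 also holds, and any rival. Proceed along the list. If $q^i=0$ for every $i$ earlier than $j$, then Equations 9 and 6 put $\delta^j$ in the kernel of $\Phi_j(\Psi)$, and so $q^j=0$. Hence $T=I$. ∎

## EXAMPLES

Consider first the ring in Equation 2. Each variable has at most two children and each loop has at least three members, so no loop has a common parent. Every loop is driven, with $Z=\{0\}$.

The proof of Theorem 1 can be followed directly. Lemma 7 shows that $\{1,\dots,n\}$ is closed. Removing in turn the children of $Y_0,Y_1,Y_2,\dots$, we obtain from Lemma 6 the closed sets

$$
\{2,\dots,n\},\quad\{4,\dots,n\},\quad\{5,\dots,n\},\quad\dots,\quad\{n\}.
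$$

An active link cannot enter a closed set from outside. The only links that could be active are therefore $Y_{n-1}\to Y_1$, $Y_n\to Y_1$, $Y_n\to Y_2$, and $Y_2\to Y_3$. They contain no loop, so Lemma 1 gives identification. If $Y_0$ is removed, the construction in Theorem 2 produces two solutions on an open set of parameters.

Consider next Equation 1 with *every* error covariance free except the three bow-free zeros, so that no pair is short. Take $(a,b,c)=(0,1,2)$, unit error variances,

$$
\psi_{31,0}=-\tfrac12,\qquad\psi_{12,1}=\psi_{23,1}=\tfrac1{10},
$$

and the value zero for the remaining free covariances. The matrix $\Psi(z)$ is positive definite on the unit circle by diagonal dominance.

Write the coefficients of a candidate rival as $(a',b',c')=(x,\,1-y,\,2-v)$. Its errors are

$$
e_1(t)-xY_3(t-1),\qquad ye_1(t)+e_2(t),\qquad v\,(e_1(t)+e_2(t))+e_3(t),
$$

where $Y_3=2e_1+2e_2+e_3$. The three bow-free restrictions become

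$$
v(1-35x)=0,\qquad 10y-x(1+2y)=0,\qquad 2v(1+y)-y=0 .
$$

Their solutions are $(x,y,v)=(0,0,0)$ and $(1/35,\ 1/348,\ 1/698)$. Both satisfy $|a'b'c'|<1$, and the Jacobian of the system is nonsingular at both. The two solutions therefore persist under all small changes in finitely many parameters. Thus the conclusion of Theorem 3 fails for this bow-free model.

## RELATIONS TO INSTRUMENTAL VARIABLES

Equation 6 expresses a familiar principle. Once an equation has been solved, its residual can serve as an instrument for any equation whose error is uncorrelated with it (Hausman & Taylor, 1983). Methods based on this principle need an equation that can be solved first.

The half-trek criterion (Foygel et al., 2012, Theorem 1) requires, for each variable $j$, a set of as many other variables as $j$ has parents. Any descendant of $j$ in that set must have been solved before $j$. On the ring in Equation 2, all of $Y_1,\dots,Y_n$ descend from one another. The first of them to be solved could use only $Y_0$, although it has at least two parents. The criterion therefore cannot begin. In the proof of Theorem 1, by contrast, the bow-free restrictions have already removed all continuous freedom (Lemma 5), and the exogenous variable is needed only to exclude the isolated rivals.

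The half-trek criterion can handle bows, so neither result contains the other. They can, however, be combined. Every variable on an active loop has $q^j\ne0$. Theorem 1 therefore remains true if we exempt every loop that passes through an equation already known to be identified almost everywhere. On bow-free models, the combined test is strictly stronger than the half-trek criterion.

In a finite dynamic model, the remote past of the observed series supplies instruments, but these need not suffice. Consider

$$
\begin{aligned}
Y_1(t)&=a_1Y_1(t-1)+a_2Y_2(t-1)+e_1(t)\\
Y_2(t)&=b_1Y_1(t-1)+b_2Y_1(t-2)+b_3Y_2(t-2)+e_2(t).
\end{aligned}
$$

A linear combination of the explanatory variables in the second equation equals $e_1(t-1)$, which is uncorrelated with the remote past. Remote instruments thus fail the rank condition for that equation. In our notation, $zu_1\in W_2$, so $d(2,1)\ge1$. Lemma 3 then forces $d(1,2)=-\infty$. In general, that lemma shows that failures of this kind cannot form a cycle containing a delay.

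## CONCLUSION AND DISCUSSION

The bow-free rule does not depend on recursiveness. For stable models with finitely many error covariances, it holds almost everywhere under arbitrary delayed feedback, and under instantaneous feedback whenever the instantaneous loops are driven. This gives a corrected form of the conjecture of Kenny et al. (1998), and the correction is exact for the diagrams of Theorem 2. Without instantaneous loops, one suitable short pair for each variable on a loop can replace the assumption of finite range.

Two questions remain open. Theorem 1 is not a necessary condition for an individual error structure, since additional zero covariances may identify a loop that is not driven. Also, for instantaneous loops our argument proves uniqueness but does not provide formulas for the coefficients.
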